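# On the Cost of a Best Basis Search in Gaussian White Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a fixed orthonormal basis, thresholding $K$ noisy coefficients at the Minimum Description Length level $\sqrt{2\log K}$ gives a risk within the optimal factor $(2+o(1))\log K$ of an ideal risk. We ask whether this remains true when the description length also selects the basis. The noise is white and Gaussian, with unit variance. For periodized wavelet packets of depth $J$ built from a fixed finite filter, we show that the worst-case factor is asymptotic to
$$2\log K\cdot\max\{1,(J+1)/\sqrt{\pi\log K}\}.$$
Adding $\log\log K$ to the squared threshold restores the factor $2\log K$ at every depth. The proof rests on an oracle inequality for arbitrary finite libraries, whose leading constant is governed by the frame bound rather than by the number of waveforms. When the frame bound is $K^{o(1)}$, a data-driven threshold also attains the exact asymptotic minimax risk for signals which are sparse in an unknown basis of the library, at sparsity levels between $\log^5K$ and $K^{1-\delta}$.

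## 1 Introduction

Thresholding in a single orthonormal basis is well understood. For $K$ samples in Gaussian white noise of unit variance, Donoho and Johnstone [DJ1] showed that thresholds close to $\sqrt{2\log K}$ mimic an oracle to within a factor $(2+o(1))\log K$, and that no estimate does better. Krim and Pesquet [KP1] recovered the same threshold from the Minimum Description Length (MDL) principle. They took the resulting code length as a criterion for the tree search of Coifman and Wickerhauser [CW1] (see also [Sa1, KT$^+$]). A footnote in [KP1] points out that the guarantee given in [DJ2] for such a search calls for a higher threshold. This raises a question: *does the agreement between MDL and minimax estimation survive the search for the basis?*

The available bounds are expressed through the number $M$ of waveforms in the library. The threshold exceeds $8\sqrt{2\log M}$ in [DJ2], and $\sqrt{32\log M}$ in the explicit bound of [DLM]. The sharpest bound for this search that we know of follows from the model selection theory of Birgé and Massart [BM1, BM2]. For a squared threshold $2\kappa\log M$ with $\kappa>1$ fixed, it gives the factor
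$$\Big(\frac{2\kappa^2}{\kappa-1}+o(1)\Big)\log M .$$
This is at best about $8\log M$, and the constant diverges as $\kappa$ decreases to $1$. The MDL threshold, for which $\kappa\le1$, is not covered.

In this paper, we show that the cost of the search depends on the *frame bound* $A$ of the library, which is only $J+1$ for wavelet packets of depth $J$. When $A=M^{o(1)}$, the threshold $\sqrt{2\log M}$ achieves the optimal factor $(2+o(1))\log M$. To first order, the basis then costs nothing to find. When $A=M^\alpha$, the worst-case constant is $2\kappa^2/(\kappa-\alpha)$. For periodized wavelet packets with a fixed finite filter, we obtain the asymptotic factor for every threshold $\chi\ge\sqrt{2\log K}$. The MDL threshold turns out to be optimal up to the depth $\sqrt{\pi\log K}$, and not beyond.

Section 2 fixes the notation. In Section 3, we establish a signal-dependent Kraft inequality and derive the oracle inequality from it. Section 4 treats the MDL threshold and a data-driven threshold. Concluding remarks are in Section 5, and the lower bounds are proved in the appendices.

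## 2 Preliminaries and Formulation

### 2.1 Libraries of Bases

A library $\mathbb B$ is a finite family of orthonormal bases of $\mathbb R^K$. Its atoms are the vectors of these bases, taken up to sign. They form a set $\mathcal D$ of cardinality $M$. We write $v_\phi=\langle v,\phi\rangle$. A frame bound is a number $A\in[1,M]$ such that
$$\sum_{\phi\in\mathcal D}v_\phi^2\le A\|v\|^2\qquad\text{for all }v\in\mathbb R^K. \tag{1}$$
Taking traces shows that $K\le M\le AK$. If $\mathcal D$ is covered by $n$ orthonormal bases, (1) holds with $A=n$. Thus $A$ is logarithmic in $K$ for wavelet packet and local cosine trees, and polylogarithmic for their tensor products in a fixed dimension.

### 2.2 Wavelet Packets

Let $(h_k)$ be a real filter supported on $L$ consecutive integers, with $L$ even, such that
$$\sum_l h_lh_{l-2k}=\delta_k,\qquad \sum_kh_k=\sqrt2. \tag{2}$$
Set $g_k=(-1)^kh_{1-k}$. Let $K$ be a power of $2$ and $0\le J\le\log_2K$. Starting from the canonical basis $\psi^k_{0,0}=e_k$, define
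$$\psi^k_{j+1,2m}=\sum_{l\in\mathbb Z}h_{l-2k}\,\psi^l_{j,m},\qquad \psi^k_{j+1,2m+1}=\sum_{l\in\mathbb Z}g_{l-2k}\,\psi^l_{j,m},$$
where the upper index at level $j$ is taken modulo $K2^{-j}$.

Each node $(j,m)$, with $0\le j\le J$ and $0\le m<2^j$, carries $K2^{-j}$ orthonormal atoms. Their span is the orthogonal sum of the spans of the two children of the node. The library has one basis for each partition of $[0,1[$ into intervals $[2^{-j}m,2^{-j}(m+1)[$ with $j\le J$. Each level is a basis, and all the atoms are distinct (Lemma A.1), so that
$$M=(J+1)K,\qquad A=J+1 .$$

### 2.3 Model and Denoising Criterion

We observe $x=s+z$, where $s\in\mathbb R^K$ is unknown and $z$ is $\mathrm N(0,I)$. Any known noise variance reduces to this case by scaling. For a threshold $\chi$, let
$$C_\chi(B,v)=\sum_{\phi\in B}\min(v_\phi^2,\chi^2),\qquad R_\chi(s)=\min_{B\in\mathbb B}C_\chi(B,s).$$
For $\chi=\sqrt{2\log K}$, the quantity $\frac12C_\chi(B,x)$ is, up to an additive constant, the code length of [KP1, Proposition 3.1].

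Let $\hat B$ minimize $C_\chi(\cdot,x)$, with ties broken by a fixed rule. The estimate under study is
$$\hat s_\chi=P_{\hat S}\,x,\qquad \hat S=\{\phi\in\hat B:|x_\phi|>\chi\},$$
where $P_S$ is the orthogonal projection onto the span of $S$. The ideal risk of [DJ2] is $R_1(s)$. It is attained by an oracle which indicates both the basis and the coefficients to keep. With the normalization of [DJ1], we define the risk ratio[^1]
$$\Lambda(\chi)=\sup_{s\in\mathbb R^K}\frac{\mathrm E\|\hat s_\chi-s\|^2}{1+R_1(s)} .$$
Note that $R_\chi\le\chi^2R_1$ for $\chi\ge1$. By [DJ1, Theorem 3], the infimum of this ratio over all estimates is asymptotic to $2\log K$ when the library is a single basis. Enlarging the library can only decrease $R_1$. Hence
$$\text{in every library, every estimate has a ratio of at least }(2-o(1))\log K. \tag{3}$$

For an orthonormal set $S\subset\mathcal D$, put $r_S=s-P_Ss$ and
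$$D_S=\|x-P_Sx\|^2+\chi^2|S|-\|z\|^2=\|r_S\|^2+2\langle r_S,z\rangle+\sum_{\phi\in S}(\chi^2-z_\phi^2). \tag{4}$$
The minimum of $D_S$ over $S\subset B$ is $C_\chi(B,x)-\|z\|^2$. Therefore $\hat S$ minimizes $D_S$ over all subsets of bases of $\mathbb B$. Comparing with the set of coefficients of $s$ which exceed $\chi$ in a basis attaining $R_\chi(s)$, we get
$$\mathrm E\,D_{\hat S}\le R_\chi(s). \tag{5}$$

Finally, $Z$ denotes an $\mathrm N(0,1)$ variable, $f$ its density, and $Q(a)=\mathrm P\{|Z|>a\}$. We use the standard facts $Q(a)\le e^{-a^2/2}$, $Q(a)\le2f(a)/a$, and $Q(a)\sim2f(a)/a$ as $a\to\infty$.

[^1]: A closely related ratio was introduced in [FG1] for selection among all subsets of a set of regressors.

## 3 Risk of the Search in an Arbitrary Library

### 3.1 A Kraft Inequality

Naming an arbitrary atom takes $\log M$ nats. To someone who knows $s$, however, an atom which captures a good part of the current residual can be named in about $\log A$ nats, as (1) suggests. Since the selected atoms are orthogonal, this remark can be iterated.

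**Proposition 3.1** *Let $\mathcal D$ be a finite set of unit vectors satisfying (1), and let $\mathcal O(\mathcal D)$ be the family of its orthonormal subsets, including the empty set. For all $s$ and all $u\ge0$,*
$$\sum_{S\in\mathcal O(\mathcal D)}e^{-u\|r_S\|^2}\prod_{\phi\in S}\frac{1-e^{-us_\phi^2}}{A}\le1. \tag{6}$$

*Proof.* Since $\|r_S\|^2=\|s\|^2-\sum_{\phi\in S}s_\phi^2$, the claim is that
$$F_{\mathcal D}(u,s):=\sum_{S\in\mathcal O(\mathcal D)}\prod_{\phi\in S}\frac{e^{us_\phi^2}-1}{A}\le e^{u\|s\|^2}.$$
We use induction on $|\mathcal D|$, the case $\mathcal D=\emptyset$ being clear. Let $\mathcal D_\phi$ be the set of elements of $\mathcal D$ orthogonal to $\phi$. It is smaller than $\mathcal D$ and satisfies (1). The vectors $s$ and $s-s_\phi\phi$ have the same coefficients on $\mathcal D_\phi$. Differentiating each product gives
$$\frac{\partial F_{\mathcal D}}{\partial u}(u,s)=\sum_{\phi\in\mathcal D}\frac{s_\phi^2}{A}\,e^{us_\phi^2}\,F_{\mathcal D_\phi}(u,s-s_\phi\phi)\le\sum_{\phi\in\mathcal D}\frac{s_\phi^2}{A}\,e^{u\|s\|^2}\le\|s\|^2e^{u\|s\|^2}.$$
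As $F_{\mathcal D}(0,s)=1$, integration completes the proof. □

Equality holds for a single basis with $A=1$. To see the strength of (6), take $u=1$. At most $(5A)^P$ orthonormal sets of $P$ atoms can have all $|s_\phi|\ge1$ and $\|r_S\|^2\le P$, however large $M$ or $\|s\|$ may be. Lists of good approximations were bounded in [AG$^+$] under coherence assumptions, which are not needed here.

### 3.2 Oracle Inequality

For $\chi\ge2$, we set
$$\ell=\log(A\chi^9),\qquad t=\frac{\ell}{\chi^2},\qquad \epsilon=\epsilon(\chi)=\frac{2(\ell+1)}{\chi^2},\qquad \bar\chi=\chi-\chi^{-2}. \tag{7}$$
Then $\ell>6$, the function $\epsilon(\cdot)$ is decreasing, and $Q(\bar\chi)\sim Q(\chi)$ as $\chi\to\infty$.

**Proposition 3.2** *For every library, every $\chi\ge2$ such that $\epsilon<1$, and every $s$,*
$$\mathrm E\|\hat s_\chi-s\|^2\le\frac1{1-\epsilon}\Big(R_\chi(s)+\Big(1+\frac2\ell\Big)\chi^2MQ(\bar\chi)\Big). \tag{8}$$

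The number of atoms enters (8) only through $MQ(\bar\chi)$, which is essentially the expected number of false alarms in pure noise. The leading constant depends on the library through $A$ alone.

The proof combines exponential moments with a Kraft inequality, as in [BC1]. Weights which depend on the unknown signal are also used in localized PAC-Bayesian bounds [Ca1]. The new ingredient is (6).

Let $\xi_\phi=(2-\epsilon)z_\phi^2-\chi^2$. Since $\|P_Sx-s\|^2=\|r_S\|^2+\sum_{\phi\in S}z_\phi^2$, Eq. (4) gives
$$X_S:=(1-\epsilon)\|P_Sx-s\|^2-D_S=-\epsilon\|r_S\|^2-2\langle r_S,z\rangle+\sum_{\phi\in S}\xi_\phi. \tag{9}$$
Call an atom *weak* if $|s_\phi|\le\chi^{-2}$, and *strong* otherwise. Let $X'_S$ be the right side of (9) with the sum restricted to the strong atoms of $S$. We also put
$$N(\chi)=MA\chi^9e^{-\chi^2/2}.$$

**Lemma 3.3** *If $\chi\ge2$ and $\epsilon<1$, then $\mathrm E\,e^{tX'_{\hat S}}\le e^{2MQ(\bar\chi)}$. If moreover $\epsilon\le1/4$, then $\mathrm E\,e^{tX_{\hat S}}\le e^{4N(\chi)}$.*

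*Proof.* Let $E_S$ be the event that $|x_\phi|>\chi$ for all $\phi\in S$. It contains the event $\{\hat S=S\}$. We bound the expectation on $E_S$ for each $S\in\mathcal O(\mathcal D)$, and then sum over $S$.

The variables $\langle r_S,z\rangle$ and $z_\phi$, $\phi\in S$, are independent, because $r_S$ is orthogonal to $S$. The expectation therefore factorizes. The residual contributes
$$\mathrm E\,e^{-t\epsilon\|r_S\|^2-2t\langle r_S,z\rangle}=e^{-u\|r_S\|^2},\qquad u=t\epsilon-2t^2=\frac{2\ell}{\chi^4}.$$
Put $v=u\chi^{-4}$. Since $2\ell<\chi^2$, we have $v<1/64$.

For a strong atom, we drop the constraint $|x_\phi|>\chi$. From $2t=\epsilon-2\chi^{-2}$ we obtain
$$1-2t(2-\epsilon)=(1-\epsilon)^2+2(2-\epsilon)\chi^{-2}\ge\chi^{-2}.$$
Hence
$$\mathrm E\,e^{t\xi_\phi}\le\chi e^{-\ell}=\frac1{A\chi^8}\le\frac v{2A}\le\frac{1-e^{-v}}A\le\frac{1-e^{-us_\phi^2}}A .$$

For a weak atom, $|x_\phi|>\chi$ implies $|z_\phi|>\bar\chi$. Such an atom contributes at most a factor $\eta$. In the case of $X'$, we may take $\eta=Q(\bar\chi)$. In the case of $X$, we take $\eta=\mathrm E\{e^{t(2Z^2-\chi^2)};|Z|>\bar\chi\}$.

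Split $S$ into its strong part $S_1$ and its weak part $S_0$. Since $e^{us_\phi^2}\le e^v\le2$ on $S_0$, the term indexed by $S$ is at most
$$(2\eta)^{|S_0|}\,e^{-u\|r_{S_1}\|^2}\prod_{\phi\in S_1}\frac{1-e^{-us_\phi^2}}A .$$
We sum over $S_1$ by Proposition 3.1, and over all subsets $S_0$ of $\mathcal D$. The total is at most $(1+2\eta)^M\le e^{2M\eta}$, which proves the first claim.

If $\epsilon\le1/4$, then $t\le1/8$ and $\chi\ge3$. Using $2t\bar\chi^2\le2\ell$ and $\bar\chi^2\ge\chi^2-2/\chi$, we find in the case of $X$ that
$$\eta=\frac{e^{-\ell}\,Q(\bar\chi\sqrt{1-4t})}{\sqrt{1-4t}}\le\sqrt2\,e^{1/\chi}e^{\ell-\chi^2/2}\le\frac{2N(\chi)}M .$$
This proves the second claim. □

*Proof of Proposition 3.2.* By (5) and (9),
$$(1-\epsilon)\,\mathrm E\|\hat s_\chi-s\|^2\le R_\chi(s)+\mathrm E\,X_{\hat S}.$$
Jensen's inequality and Lemma 3.3 give
$$\mathrm E\,X'_{\hat S}\le\frac{2MQ(\bar\chi)}t=\frac2\ell\,\chi^2MQ(\bar\chi).$$
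The weak atoms of $\hat S$ satisfy $|z_\phi|>\bar\chi$. Therefore $X_{\hat S}-X'_{\hat S}\le\sum_{\phi\in\mathcal D}w_\phi$, where
$$w_\phi=\big((2-\epsilon)z_\phi^2-\bar\chi^2\big)\mathbf 1_{\{|z_\phi|>\bar\chi\}}\ge0 .$$
Now $\mathrm E(Z^2-\bar\chi^2)_+=\int_{\bar\chi}^\infty2aQ(a)\,da\le2Q(\bar\chi)$. As $\epsilon\chi^2\ge4$, it follows that
$$\mathrm E\,w_\phi\le\big((1-\epsilon)\chi^2+4\big)Q(\bar\chi)\le\chi^2Q(\bar\chi).$$
Adding the two contributions yields (8). □

Since $R_\chi\le\chi^2R_1$, Proposition 3.2 implies
$$\Lambda(\chi)\le\frac{\chi^2}{1-\epsilon}\max\Big\{1,\Big(1+\frac2\ell\Big)MQ(\bar\chi)\Big\}. \tag{10}$$

**Corollary 3.4** *For any sequence of libraries such that $M\to\infty$ and $\log A=o(\log M)$,*
$$\Lambda(\sqrt{2\log M})\le2\log M+O(\log A+\log\log M).$$
*No estimate has a ratio below $(2-o(1))\log M$.*

*Proof.* For $\chi^2=2\log M$, we have $MQ(\bar\chi)\to0$ and $\epsilon\chi^2=O(\log A+\log\log M)=o(\chi^2)$. The upper bound follows from (10). Since $K\le M\le AK$, we have $\log K\sim\log M$, and (3) gives the lower bound. □

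### 3.3 Role of the Frame Bound

The term $2\log A/\chi^2$ in $\epsilon$ reflects a real loss, and its constant cannot be improved.

**Proposition 3.5** *Fix $0<\alpha\le1\le\kappa$. Let $\Lambda^*_M$ be the supremum of $\Lambda(\sqrt{2\kappa\log M})$ over all libraries, in any dimension, with $M$ atoms and frame bound $M^\alpha$. Then*
$$\lim_{M\to\infty}\frac{\Lambda^*_M}{\log M}=\frac{2\kappa^2}{\kappa-\alpha},$$
*where the right side is $+\infty$ if $\kappa=\alpha=1$.*

*Proof.* Suppose that $\alpha<\kappa$. Then $\epsilon\to\alpha/\kappa$ and $MQ(\bar\chi)\to0$, so (10) gives the upper bound. Appendix B constructs libraries which attain it. The case $\kappa=\alpha=1$ follows because $\Lambda^*_M$ is nondecreasing in $\alpha$. □

For $\alpha=1$ there is no constraint on the library, and the upper bound is the one obtained from [BM2]. A bound in terms of $M$ alone therefore cannot yield Corollary 3.4. At the threshold $\sqrt{2\log M}$, a frame bound $M^\alpha$ multiplies the worst-case ratio by $1/(1-\alpha)$.

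## 4 Choice of the Threshold

### 4.1 The MDL Threshold for Wavelet Packets

For wavelet packets, both terms of (10) are attained.

**Proposition 4.1** *Fix a filter satisfying (2), and consider the library of Section 2.2. As $K\to\infty$, uniformly in $0\le J\le\log_2K$ and $\chi\ge\sqrt{2\log K}$,*
$$\Lambda(\chi)\sim\chi^2\max\{1,\,(J+1)KQ(\chi)\}. \tag{11}$$

*Proof.* Here $A=J+1\le1+\chi^2$. Thus $\epsilon\to0$, $\ell\to\infty$ and $Q(\bar\chi)/Q(\chi)\to1$, all uniformly, and (10) gives the upper bound. Lemma A.2 shows that the risk at $s=0$ is at least $(1-o(1))\chi^2MQ(\chi)$. Lemma A.3 shows that $\Lambda(\chi)\ge(1-o(1))\chi^2$. □

We can now answer the question of the introduction.

**Corollary 4.2** *Under the assumptions of Proposition 4.1, and uniformly in $J$:*

- *the MDL threshold has the ratio*
$$\Lambda(\sqrt{2\log K})\sim2\log K\cdot\max\Big\{1,\frac{J+1}{\sqrt{\pi\log K}}\Big\};$$
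- *the threshold $\chi=\sqrt{2\log K+\log\log K}$ has the optimal ratio $\Lambda(\chi)\sim2\log K$.*

*Proof.* In the first case, $KQ(\chi)\sim(\pi\log K)^{-1/2}$. In the second case, $KQ(\chi)\sim(\sqrt\pi\log K)^{-1}$, so that
$$(J+1)KQ(\chi)\le\frac{1+o(1)}{\sqrt\pi\log2}<1$$
for large $K$. Apply (11) and (3). □

The MDL rule is thus asymptotically optimal if and only if $\limsup J/\sqrt{\pi\log K}\le1$. For the full tree, its ratio is asymptotic to
$$\frac{2}{\sqrt\pi\log2}(\log K)^{3/2}.$$
These expressions do not depend on the filter.

Note that the excess is only additive. By (8), the MDL rule satisfies, at every depth,
$$\mathrm E\|\hat s_\chi-s\|^2\le(2+o(1))\log K\cdot R_1(s)+O\big((\log K)^{3/2}\big).$$
It therefore keeps the factor $(2+o(1))\log K$ on signals whose ideal risk is much larger than $\sqrt{\log K}$. The constant in the critical depth is tied to the customary normalization $1+R_1(s)$.

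### 4.2 A Data-Driven Threshold

Inequality (8) remains valid far below $\sqrt{2\log M}$, where the best thresholds for less sparse signals lie. We can let the criterion choose among them by attaching a cost to each threshold.

Take $\chi_0\ge2$ with $\epsilon(\chi_0)\le1/4$, and let
$$\mathcal G=\{\chi\ge\chi_0:\ \chi^2\in\mathbb N,\ N(\chi)\ge1\}.$$
Assume that $\mathcal G$ is not empty. Let $(\hat\chi,\hat B)$ minimize $C_\chi(B,x)+\chi^2N(\chi)$ over $\mathcal G\times\mathbb B$, and set $\tilde s=\hat s_{\hat\chi}$. This takes $O(\log M)$ ordinary searches, hence $O(K\log^2K)$ operations for wavelet packets with a fixed filter.

**Proposition 4.3** *For every $s$,*
$$(1-\epsilon(\chi_0))\,\mathrm E\|\tilde s-s\|^2\le\min_{\chi\in\mathcal G}\{R_\chi(s)+\chi^2N(\chi)\}+1 .$$

*Proof.* Write $D(\chi)$ and $X(\chi)$ for $D_{\hat S}$ and $X_{\hat S}$ at the threshold $\chi$, and put $c(\chi)=\chi^2N(\chi)$. Then $\hat\chi$ minimizes $D+c$. Since $\epsilon(\hat\chi)\le\epsilon(\chi_0)$, Eq. (9) gives, for any fixed $\chi_*\in\mathcal G$,
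$$(1-\epsilon(\chi_0))\|\tilde s-s\|^2\le D(\hat\chi)+X(\hat\chi)\le D(\chi_*)+c(\chi_*)+\sum_{\chi\in\mathcal G}\big(X(\chi)-c(\chi)\big)_+ .$$
We have $y_+\le t^{-1}e^{ty}$ and $tc(\chi)=\ell N(\chi)$. As $N(\chi)\ge1$ and $\ell>4$, Lemma 3.3 yields
$$\mathrm E\big(X(\chi)-c(\chi)\big)_+\le t^{-1}e^{(4-\ell)N(\chi)}\le e^4\chi^{-7}.$$
The sum of these bounds over integers $\chi^2\ge9$ is less than $1$. We conclude by (5). □

For $0\le p<2$, let $\Theta_p(k)$ be the set of signals such that $\sum_{\phi\in B}|s_\phi|^p\le k$ for *some* $B\in\mathbb B$. When $p=0$, the sum counts the nonzero coefficients.

**Corollary 4.4** *Consider a sequence of libraries with $K\to\infty$ and $\log A=o(\log K)$, and take $\chi_0^4=\log K\cdot\log(A\log K)$. For fixed $p\in[0,2[$ and $\delta>0$, and for $\log^5K\le k\le K^{1-\delta}$,*
$$\sup_{s\in\Theta_p(k)}\mathrm E\|\tilde s-s\|^2\ \sim\ \inf_{\hat s}\sup_{s\in\Theta_p(k)}\mathrm E\|\hat s-s\|^2\ \sim\ k\Big(2\log\frac Kk\Big)^{1-p/2}.$$

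*Proof.* For a single basis and this range of $k$, the minimax risk is asymptotic to the last expression ([DJ$^+$, DJ3]; see [AB$^+$, Section 3]). This gives the lower bound.

For the upper bound, note that $\epsilon(\chi_0)\to0$ and $\chi_0^2=o(\log K)$. Let $\chi^2$ be the largest integer such that $N(\chi)\ge k/\log^2K$. Since $MA=K^{1+o(1)}$, we have $\chi^2\sim2\log(K/k)$. In particular, $\chi\in\mathcal G$ for large $K$. By maximality,
$$N(\chi)\le\sqrt e\,N(\sqrt{\chi^2+1})<\sqrt e\,k/\log^2K,$$
so that $\chi^2N(\chi)=o(k)$. Finally, $\min(a^2,\chi^2)\le|a|^p\chi^{2-p}$ gives $R_\chi(s)\le k\chi^{2-p}$ on $\Theta_p(k)$. Apply Proposition 4.3. □

The estimate $\tilde s$ uses neither $p$ nor $k$. Exact adaptation to both was obtained for a known basis in [AB$^+$] and [WZ1]. Corollary 4.4 shows that the basis may be unknown as well, with no change in the constant.

## 5 Conclusion

For Gaussian white noise of known variance, we have shown that the worst-case cost of a best basis search is governed by the frame bound of the library. When this bound is $K^{o(1)}$, the search attains the first-order constants of estimation in a known basis. For wavelet packets with a fixed finite filter, the MDL threshold of [KP1] is optimal up to the depth $\sqrt{\pi\log K}$. A correction of $\log\log K$ to its square suffices at all depths.

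The lower-order terms in (7) have not been optimized, and (8) is informative only for large thresholds. It would be useful to have a version which is accurate at moderate sample sizes, and to treat an unknown noise variance.

## Appendices

## A Lower Bounds for Wavelet Packets

Throughout this appendix, the assumptions are those of Proposition 4.1. All $o(1)$ terms are uniform in $J$ and $\chi$. Two atoms are called *rivals* if the node of one is a strict ancestor of the node of the other. Two atoms with different indices which are not rivals are orthogonal.

**Lemma A.1** *Rivals satisfy $|\langle\phi,\psi\rangle|\le\rho:=\sqrt{1-1/L}$.*

*Proof.* Let $a$ and $b$ be the sums of the even-indexed and odd-indexed taps of $h$. Summing the first relation in (2) over $k$ gives $a^2+b^2=1$. Since $a+b=\sqrt2$, we get $a=b=1/\sqrt2$. The corresponding sums for $g$ are $\pm1/\sqrt2$.

Let $\phi$ belong to the ancestor node. Its coefficients on either child are the taps of $h$ or $g$ of one parity, possibly added together by the periodization. At most $L/2$ of them are nonzero, and their sum is $\pm1/\sqrt2$. By the Cauchy–Schwarz inequality, the projection of $\phi$ on each child has squared norm at least $1/L$. The claim follows, because $\psi$ is orthogonal to one of the two children. □

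**Lemma A.2** *If $s=0$, then $\mathrm E\|\hat s_\chi\|^2\ge(1-o(1))\chi^2MQ(\chi)$.*

*Proof.* Suppose that $|z_\phi|>\chi$ and that no rival $\psi$ of $\phi$ has $|z_\psi|>\chi$. We claim that $\phi\in\hat S$. Otherwise, the nodes occupied by $\hat S\cup\{\phi\}$ correspond to disjoint dyadic intervals, which can be completed to a partition. This set then lies in a basis of the library. By (4), it has a smaller value of $D$ than $\hat S$, which is impossible. Consequently,
$$\mathrm E|\hat S|\ge MQ(\chi)-\sum_{(\phi,\psi)\text{ rivals}}\mathrm P\{|z_\phi|>\chi,\ |z_\psi|>\chi\}. \tag{12}$$

Let $r=|\langle\phi,\psi\rangle|$. The covariance matrix of $(z_\phi,z_\psi)$ has eigenvalues $1\pm r$. Its density at a point $y\in\mathbb R^2$ is therefore at most
$$\frac1{2\pi\sqrt{1-r^2}}\exp\Big(-\frac{\|y\|^2}{2(1+r)}\Big).$$
Integration gives
$$\mathrm P\{|z_\phi|>\chi,\ |z_\psi|>\chi\}\le\sqrt{\frac{1+r}{1-r}}\;Q\Big(\frac\chi{\sqrt{1+r}}\Big)^2. \tag{13}$$

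Consider first the pairs with $r\le\chi^{-2}$. For these, (13) is $O(Q(\chi)^2)$. The strict ancestors of any node carry fewer than $2K$ atoms in all, so there are at most $4KM$ ordered pairs of rivals. Their contribution to (12), divided by $MQ(\chi)$, is $O(KQ(\chi))=o(1)$.

By (1), at most $MA\chi^4$ ordered pairs have $r>\chi^{-2}$. For these, Lemma A.1 shows that (13) is $O(e^{-\chi^2/(1+\rho)})$. Their contribution, divided by $MQ(\chi)$, is
$$O\Big(A\chi^5\exp\Big(-\frac{1-\rho}{2(1+\rho)}\chi^2\Big)\Big)=o(1),$$
since $A\le1+\chi^2$.

Thus $\mathrm E|\hat S|\ge(1-o(1))MQ(\chi)$. Each element of $\hat S$ adds more than $\chi^2$ to $\|\hat s_\chi\|^2$. □

**Lemma A.3** $\Lambda(\chi)\ge(1-o(1))\chi^2$.

*Proof.* Fix an integer $k\ge1$ and $\delta\in\,]0,1[$, and put $\eta=\delta/k$. Say that two coordinates are linked if some atom exceeds $\eta$ in absolute value at both. By (1), at most $A\eta^{-2}$ atoms exceed $\eta$ at a given coordinate, and each atom does so at no more than $\eta^{-2}$ coordinates. Every coordinate is therefore linked to at most $A\eta^{-4}=o(K)$ others. For large $K$, we can choose a set $I$ of $k$ pairwise unlinked coordinates.

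Let $s=(1-\delta)\chi\sum_{i\in I}e_i$. Then $R_1(s)\le k$, and every atom satisfies
$$|s_\phi|\le(1-\delta)(1+k\eta)\chi=(1-\delta^2)\chi .$$
It follows that $\mathrm P\{|x_\phi|>\chi\}\le Q(\delta^2\chi)$, and so
$$\mathrm E\|\hat s_\chi-s\|^2\ge\mathrm E\|r_{\hat S}\|^2\ge\|s\|^2-\sum_{\phi\in\mathcal D}s_\phi^2\,Q(\delta^2\chi)\ge\|s\|^2\big(1-AQ(\delta^2\chi)\big).$$
Since $AQ(\delta^2\chi)\to0$, we obtain
$$\Lambda(\chi)\ge(1-o(1))(1-\delta)^2\frac k{k+1}\,\chi^2 .$$
Let $k\to\infty$ and $\delta\to0$. □

## B Libraries with a Costly Search

We prove the lower bound of Proposition 3.5. Let $\chi^2=2\kappa\log M$ and $\beta=\alpha/\kappa<1$. Fix an integer $m\ge1$, a number $\gamma\in\,]\sqrt\beta,1[$, and an integer $d$ with $(\beta d)^{-1/2}<1-\gamma$. Set
$$k=\lfloor m(\beta^{-1}-1)\rfloor+1,\quad n=\lfloor M^\alpha/\log M\rfloor,\quad b=\chi/\sqrt\beta,\quad T=\chi^3,\quad \omega=\arcsin(b/T).$$
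Note that $2\log n\sim\beta\chi^2$ and $\omega\to0$.

Take a space with an orthonormal basis $B_0$ made of the vectors $a_p$, $e_{p,i,l}$ and $g_1,\dots,g_k$, where $1\le p\le m$, $1\le i\le n$ and $1\le l\le d$. Let
$$s=T\sum_pa_p,\qquad v_{p,i}=d^{-1/2}\sum_le_{p,i,l},\qquad \phi_{p,i}=a_p\cos\omega+v_{p,i}\sin\omega .$$
The library consists of the following bases.

- For each $\mathbf i=(i_1,\dots,i_m)$, the basis $B_{\mathbf i}$ is the image of $B_0$ under the $m$ rotations in the planes $(a_p,v_{p,i_p})$ which send $a_p$ to $\phi_{p,i_p}$.
- The basis $B_*$ consists of the $e_{p,i,l}$ and of an orthonormal basis $w_1,\dots,w_{m+k}$ of the span of the $a_p$ and $g_1,\dots,g_k$, chosen so that $s=\|s\|k^{-1/2}(w_1+\dots+w_k)$.

In particular, $R_1(s)\le k$. All the atoms belong to $B_*$ or to one of the $n$ bases $B_{(i,\dots,i)}$. Thus (1) holds with $n+1$, which is at most $M^\alpha$ for large $M$. The number of atoms is $O(n)=o(M)$.

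We reach exactly $M$ atoms by appending coordinates which are common to all bases and on which $s$ vanishes. They change neither the frame bound nor the choice of basis, and they can only increase the error. We ignore them below.

In $B_{\mathbf i}$, the signal has the coefficient $T\cos\omega$ on each $\phi_{p,i_p}$. Its other coefficients are $0$ or $-b/\sqrt d$, and $b/\sqrt d<(1-\gamma)\chi$. Since $nQ(\gamma\chi)\to0$, with probability tending to one we have $|z_\phi|\le\gamma\chi$ for all atoms. On this event, for large $M$, the set retained in $B_{\mathbf i}$ is $S_{\mathbf i}=\{\phi_{p,i_p}:1\le p\le m\}$ for every $\mathbf i$. The set retained in $B_*$ is $S_*=\{w_1,\dots,w_k\}$.

We have $r_{S_*}=0$, so (4) gives $D_{S_*}=k\chi^2+O_P(1)$. On the other hand,
$$r_{S_{\mathbf i}}=b\sum_p(a_p\sin\omega-v_{p,i_p}\cos\omega),\qquad \|r_{S_{\mathbf i}}\|^2=mb^2 .$$
For each $p$, choose $i_p$ to maximize $\langle z,v_{p,i}\rangle$. This maximum of $n$ independent standard normal variables is $(\sqrt\beta+o_P(1))\chi$. For this choice, (4) gives
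$$D_{S_{\mathbf i}}\le mb^2-2mb\sqrt\beta\,\chi+m\chi^2+o_P(\chi^2)=m(\beta^{-1}-1)\chi^2+o_P(\chi^2).$$
Since $k>m(\beta^{-1}-1)$, the search rejects $B_*$ with probability tending to one. Whichever $B_{\mathbf i}$ it then selects, the squared error is at least $mb^2=m\chi^2/\beta$. Therefore
$$\liminf_{M\to\infty}\frac{\Lambda^*_M}{\chi^2}\ge\frac m{\beta(k+1)}.$$
As $m\to\infty$, the right side tends to $1/(1-\beta)$. Finally, $\chi^2/(1-\beta)=2\kappa^2\log M/(\kappa-\alpha)$, as required. □
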